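# Short Proofs for Active Ranking, with and without Parametric Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of sorting $n$ items into groups of given sizes from adaptively chosen noisy comparisons. Heckel, Shah, Ramchandran and Wainwright showed that an elimination algorithm solves it with a number of comparisons that is optimal up to logarithmic factors, even within a parametric model, when the comparison probabilities stay away from zero and one. We give shorter proofs of their upper bound and of both lower bounds, for the same algorithm and under the same hypotheses. The upper bound comes from reading the elimination test as a count. The two lower bounds come from a single lemma about changing one row of the comparison matrix. The only result we quote without proof is Hoeffding's inequality. We also show that an accompanying claim on realizing scores by parametric models is false as stated, and we prove a corrected version.

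## 1 Introduction

Suppose that item $i$ beats item $j$ with an unknown probability $M_{ij}$, and that items are ordered by their chance of beating a random opponent. How many adaptively chosen comparisons does it take to find the top $k$ items, the full order, or any ranking in between? Heckel et al. [Hec+16] answered this question up to logarithmic factors. Their Theorem 1 bounds the cost of their active ranking (AR) algorithm and gives a nearly matching lower bound. Their Theorem 2(a) extends the lower bound to parametric models. We reprove these results in full, with two simplifications.

The first concerns the upper bound. The original proof imports a finite-time law of the iterated logarithm, and then needs two lemmas relating the order statistics of the estimated scores to those of the true scores. We instead count the items that lie clearly above and clearly below a given item. Correctness and termination then become the two halves of one chain of implications. This argument also tolerates twice the estimation error. With that extra room, a union bound over powers of four replaces the imported result.

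The second concerns the lower bounds. In the parametric case, the original proof moves two items in order to avoid a tie, and must then control the resulting error terms. We use the fact that the underlying inequality is continuous in the alternative model, so that ties are harmless. One item can then be made an exact copy of another. Both lower bounds follow from one lemma, which we prove directly, with no error terms and no separate cases for moving an item up or down.

One further statement, Theorem 2(b) of [Hec+16], cannot be reproved, because it has a counterexample with three items. Section 4 gives the counterexample and a replacement that serves the same purpose. All our comments on [Hec+16] refer to its arXiv text.

**Related work:** The only earlier proof of these theorems that we know is the original one. Later papers analyze other algorithms, for coarse ranking [Kat+18], approximate ranking [Hec+18] and asymptotically optimal top-$k$ selection [GR26].

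Our individual tools are known, and the contribution is the shorter route through them. Counting tests appear in racing algorithms [HI09, Bus+13]. Union bounds over geometric blocks are classical, and underlie the result of [Jam+14] used in the original proof. Inequality (9) below is the change of measure bound of [KCG16], for which [GMS19] give a short proof by data processing. Our derivation uses the easy half of the Donsker–Varadhan formula. Alternatives with ties are standard in the asymptotic theory [GK16, GR26]. The row shift in Section 5.2 is taken from [Hec+16]; see [Jam+15] for the case of the top item.

The realization of scores by parametric models goes back to [Zer29, For57, Joe88], and our existence argument is the classical one for the maximum likelihood estimate. For the Bradley–Terry–Luce model, a bound on the weights similar to that of Section 5.4 is given in [IIM20, Lem. 8].

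**Organization:** Section 2 fixes notation. Section 3 states the algorithm and the main theorem, and Section 4 states the parametric results. Section 5 contains all proofs, and Section 6 closes with a discussion.

## 2 Problem formulation and background

### 2.1 Scores, rankings, and gaps

A *comparison matrix* is a matrix $M\in(0,1)^{n\times n}$ with $M_{ij}+M_{ji}=1$ for all $i,j\in[n]$. The *score* of item $i$ is
$$
\tau_i:=\frac1{n-1}\sum_{j\ne i}M_{ij}.
$$
For $0\le m<1/2$, let $\mathcal C_m$ be the set of comparison matrices with distinct scores and with all entries at least $m$.

Fix integers $0=k_0<k_1<\dots<k_L=n$, where $L\ge2$. The *block* $\mathcal S_\ell$ consists of the items in positions $k_{\ell-1}+1,\dots,k_\ell$ when the scores are listed in decreasing order. The *ranking* of $M$ is $(\mathcal S_1,\dots,\mathcal S_L)$. The *gap* of item $i$ is
$$
\Delta_i:=\min\{|\tau_i-\tau_j| : j\text{ is not in the block of }i\}\in(0,1). \tag{1}
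$$
The bounds involve the functions
$$
f_0(x):=\frac1{x^2},\qquad f_{\rm AR}(x):=\frac{\log(2\log(2/x))}{x^2},
$$
and the complexity parameter $F(\tau):=\sum_i f_0(\Delta_i)$.

In [Hec+16], each item contributes the larger of the values of $f_0$ (or $f_{\rm AR}$) at its distances to the adjacent blocks. Both functions decrease on $(0,1)$, so the sums there are exactly $F(\tau)$ and $\sum_i f_{\rm AR}(\Delta_i)$.

### 2.2 Active ranking algorithms

An algorithm repeatedly selects two distinct items, using past outcomes and possibly its own randomness, and observes an independent comparison between them. On stopping, it outputs a ranking. We write $Q$ for the number of comparisons it makes.

The algorithm is *$\delta$-accurate* for $M$ if it outputs the ranking of $M$ with probability at least $1-\delta$. It is *uniformly $\delta$-accurate* over a class if this holds for every matrix in the class.

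### 2.3 Parametric models

Let $\Phi$ be a continuous, strictly increasing distribution function on $\mathbb R$ with $\Phi(-x)=1-\Phi(x)$. The class $\mathcal C_{\rm PAR}(\Phi)$ consists of the matrices $M_{ij}=\Phi(w_i-w_j)$ with weights $w\in\mathbb R^n$. The logistic and Gaussian choices of $\Phi$ give the Bradley–Terry–Luce (BTL) and Thurstone models. Since $(n-1)\tau_i+\frac12=\sum_{b=1}^n\Phi(w_i-w_b)$, the scores are ordered in the same way as the weights.

## 3 Active ranking without structural assumptions

In this section we recall the algorithm of [Hec+16] and state its guarantees.

### 3.1 The AR algorithm

The algorithm uses the confidence widths
$$
\alpha_t:=\sqrt{\frac{\log(125\,n\log(1.12\,t)/\delta)}{t}}.
$$

**Algorithm 1 (AR).** Start with the active set $\mathcal S=[n]$, empty sets $\widehat{\mathcal S}_1,\dots,\widehat{\mathcal S}_L$, and borders $\hat k_\ell=k_\ell$ for $0\le\ell\le L$. In round $t=1,2,\dots$:

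1. For each $i\in\mathcal S$, compare $i$ with a uniformly random item of $[n]\setminus\{i\}$. Let $\hat\tau_i(t)$ be the fraction of wins in the $t$ comparisons made for $i$ so far. Write $\hat\tau_{(k)}(t)$ for the $k$-th largest estimate in $\mathcal S$.

2. For each $j\in\mathcal S$, test whether some $\ell\in[L]$ satisfies both
$$
\hat k_{\ell-1}=0\quad\text{or}\quad\hat\tau_j(t)<\hat\tau_{(\hat k_{\ell-1})}(t)-4\alpha_t, \tag{2a}
$$
$$
\hat k_\ell=|\mathcal S|\quad\text{or}\quad\hat\tau_j(t)>\hat\tau_{(\hat k_\ell+1)}(t)+4\alpha_t. \tag{2b}
$$
If so, move $j$ from $\mathcal S$ to $\widehat{\mathcal S}_\ell$, and decrease $\hat k_{\ell'}$ by one for every $\ell'\ge\ell$.

3. If $\mathcal S$ is empty, output $(\widehat{\mathcal S}_1,\dots,\widehat{\mathcal S}_L)$.

The source prints $\ell'\le\ell$ in the border update. This is a misprint, since removing an item of block $\ell$ shifts the borders from $\ell$ onward. The set $\mathcal S$, its order statistics and the borders are updated together, either after each test or at the end of the round. Our proof covers both conventions.

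### 3.2 Guarantees and optimality

**Theorem 1** ([Hec+16, Thm. 1]). *Let $\delta\in(0,0.14]$, and set $c_{\rm up}=2048$ and $c_{\rm low}=1/16$.*

*(a) For every $M\in\mathcal C_0$, with probability at least $1-\delta$, the AR algorithm outputs the ranking of $M$ and*
$$
Q\le c_{\rm up}\log\Big(\frac n\delta\Big)\sum_{i=1}^n f_{\rm AR}(\Delta_i).
$$

*(b) If an algorithm is uniformly $\delta$-accurate over $\mathcal C_{1/8}$, then for every $M\in\mathcal C_{3/8}$,*
$$
\mathbb E_M[Q]\ge c_{\rm low}\log\Big(\frac1{2\delta}\Big)F(\tau).
$$

## 4 Active ranking under parametric assumptions

The lower bound persists for algorithms that know $\Phi$ and need only be accurate on the parametric class. For $0<\phi_{\min}\le\phi_{\max}<\infty$, call $\Phi$ *$(\phi_{\min},\phi_{\max},m)$-bounded* if it is differentiable and
$$
\phi_{\min}\le\Phi'(x)\le\phi_{\max}\qquad\text{for all }x\in[\Phi^{-1}(m),\Phi^{-1}(1-m)]. \tag{3}
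$$

**Theorem 2.** *Let $0<m<1/2$.*

*(a) Let $\delta\in(0,0.15]$, and let $\Phi$ be $(\phi_{\min},\phi_{\max},m)$-bounded. If an algorithm is uniformly $\delta$-accurate over $\mathcal C_{\rm PAR}(\Phi)\cap\mathcal C_m$, then for every $M$ in this class,*
$$
\mathbb E_M[Q]\ge\frac{m\,\phi_{\min}^2}{2\,\phi_{\max}^2}\log\Big(\frac1{2\delta}\Big)F(\tau).
$$

*(b) For any $\Phi$ as in Section 2.3, put $D:=\Phi^{-1}(1-m/2)$ and $m':=\Phi(-2D/m)>0$. For every $M'\in\mathcal C_m$, some $M\in\mathcal C_{\rm PAR}(\Phi)\cap\mathcal C_{m'}$ has the same scores as $M'$, and hence the same complexity parameter.*

Part (a) is [Hec+16, Thm. 2(a)], with $2$ in place of $2.004$.

Part (b) is claimed there with $m'=m$. That version is false for every $n\ge3$, every $m\in(0,1/2)$ and every $\Phi$. To see this, take $M'_{ij}=1-m$ for all $i<j$. The scores are distinct, and $\tau_1=1-m$. Any $M\in\mathcal C_m$ has entries at most $1-m$, so $\tau_1=1-m$ forces $M_{12}=M_{13}=1-m$. If $M$ is parametric, then $w_2=w_3$ and so $\tau_2=\tau_3$, a contradiction.

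The purpose of the claim was to show that parametric instances are as hard as general ones. For the BTL and Thurstone models this conclusion survives, because $m'$ does not depend on $n$ and part (a) applies with $m'$ in place of $m$.

## 5 Proofs

We use Hoeffding's inequality in its maximal form [Hoe63, Thm. 1 and (2.17)]. If $X_1,\dots,X_T$ are independent, take values in $[0,1]$ and have mean $\mu$, then for $x>0$,
$$
\mathbb P\Big[\max_{t\le T}\Big|\sum_{s\le t}(X_s-\mu)\Big|\ge x\Big]\le2e^{-2x^2/T}. \tag{4}
$$

### 5.1 Proof of Theorem 1(a)

The outcomes of the comparisons made for item $i$ are independent Bernoulli variables with mean $\tau_i$. Draw an infinite sequence of them in advance, so that $\hat\tau_i(t)$ is defined for every $t$.

**Lemma 1.** *With probability at least $1-\delta$, we have $|\hat\tau_i(t)-\tau_i|\le2\alpha_t$ for all $i\in[n]$ and $t\ge1$.*

We prove the lemma in Section 5.1.1, and work on its event until then. In round $t$, write $i\succ j$ if $\hat\tau_i(t)>\hat\tau_j(t)+4\alpha_t$. Then
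$$
\tau_i-\tau_j>8\alpha_t\quad\Longrightarrow\quad i\succ j\quad\Longrightarrow\quad\tau_i>\tau_j. \tag{5}
$$
The conditions (2a) and (2b), including their boundary cases, say exactly that
$$
\#\{i\in\mathcal S:i\succ j\}\ge\hat k_{\ell-1}\qquad\text{and}\qquad\#\{i\in\mathcal S:j\succ i\}\ge|\mathcal S|-\hat k_\ell. \tag{6}
$$

As long as no item has been misplaced, the update rule ensures that exactly $\hat k_{\ell-1}$ active items lie in blocks before $\mathcal S_\ell$, and exactly $|\mathcal S|-\hat k_\ell$ lie in blocks after it. This has two consequences for an active item $j$.

- If $j$ satisfies (6), then by the second implication in (5), its position in $\mathcal S$ by true score lies in $(\hat k_{\ell-1},\hat k_\ell]$. Thus $j\in\mathcal S_\ell$. By induction, no item is ever misplaced.
- If $j\in\mathcal S_\ell$ and $8\alpha_t<\Delta_j$, then by the first implication in (5), the active items of the other blocks witness (6). Thus $j$ is removed in round $t$.

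It remains to count rounds. Fix $j$, and put $\lambda:=\log(n/\delta)>2.6$ and $u:=\log(2\log(2/\Delta_j))>0.32$. Suppose that $j$ survives round $t$, so that $\Delta_j\le8\alpha_t$, and set $y:=t\Delta_j^2$. Since
$$
\log(1.12\,t)=\log(0.28\,y)+e^u\le(1+y)e^u,
$$
we have
$$
y\le64\,t\alpha_t^2\le64\big(\lambda+u+\log(125(1+y))\big)\le64(\lambda+u+9.7)+\frac y2.
$$
The last step uses $\log\frac{1+y}{128}\le\frac y{128}$ and $\log(125\cdot128)<9.7$. Hence $y\le128(\lambda+u+9.7)$. Including the round in which $j$ is removed, the number of comparisons made for $j$ is at most
$$
\frac{128(\lambda+u+10)}{\Delta_j^2}\le\frac{2048\,\lambda u}{\Delta_j^2}=c_{\rm up}\log\Big(\frac n\delta\Big)f_{\rm AR}(\Delta_j). \tag{7}
$$
Summing over $j$ completes the proof. ∎

#### 5.1.1 Proof of Lemma 1

Let $r\ge1$ and $4^{r-1}\le t<4^r$. Then $125\log(1.12\,t)\ge125\,r\log1.12\ge14r$, so $(2t\alpha_t)^2\ge4^r\log(14nr/\delta)$. Apply (4) with $T=4^r$ and $x^2=4^r\log(14nr/\delta)$, and sum over items and over $r$. The failure probability is at most
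$$
n\sum_{r\ge1}2\Big(\frac{\delta}{14nr}\Big)^2\le\frac{\delta^2}{50\,n}\le\delta. \tag{8}
$$
∎

### 5.2 Proof of Theorem 1(b)

Given a class $\mathcal C$ and a matrix $M\in\mathcal C$, call $N$ an *alternative* if it lies in the closure of the set of matrices in $\mathcal C$ whose ranking differs from that of $M$. An alternative may have tied scores. The following lemma, proved in Section 5.2.1, yields both lower bounds.

**Lemma 2.** *Let $m,\kappa>0$ and $\delta\in(0,0.15]$. Consider an algorithm that is uniformly $\delta$-accurate over a class $\mathcal C\subseteq\mathcal C_m$, and let $M\in\mathcal C$. Suppose that for each item $i$, some alternative differs from $M$ only in row and column $i$, and by at most $\kappa\Delta_i$ in each entry. Then*
$$
\mathbb E_M[Q]\ge\frac m{2\kappa^2}\log\Big(\frac1{2\delta}\Big)F(\tau).
$$

We apply it with $\mathcal C=\mathcal C_{1/8}$, $m=1/8$ and $\kappa=1$. Fix $i$, let $j$ attain the minimum in (1), and put $s:=\tau_j-\tau_i$. Since $M\in\mathcal C_{3/8}$, we have $|s|=\Delta_i\le1/4$.

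For $\theta\in(\frac{n-1}n,1]$, add $\theta s$ to the off-diagonal entries of row $i$, and subtract it from those of column $i$. All entries stay in $[1/8,7/8]$. The score of $i$ changes by $\theta s$, and every other score changes by $-\theta s/(n-1)$. Only finitely many values of $\theta$ produce a tie, and we choose any other value.

The difference $\tau_j-\tau_i$ becomes $s(1-\frac{\theta n}{n-1})$, so it changes sign. As $i$ and $j$ were in different blocks, the ranking changes. The new matrix is therefore an alternative of the required form. ∎

#### 5.2.1 Proof of Lemma 2

We may assume that $\mathbb E_M[Q]<\infty$. Let $Q_{ab}$ be the number of comparisons between $a$ and $b$, and let $d(p,q):=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. We claim that every alternative $N$ satisfies
$$
\sum_{a<b}\mathbb E_M[Q_{ab}]\,d(M_{ab},N_{ab})\ge\log\frac1{2\delta}. \tag{9}
$$
The left side is continuous in $N$, so it suffices to treat $N\in\mathcal C$ with a ranking different from that of $M$.

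Let $Z$ be the sum of $\log(M_{ab}/N_{ab})$ over the comparisons made, where $a$ denotes the winner and $b$ the loser. Under $M$, given the past and the chosen pair $\{a,b\}$, a term has mean $d(M_{ab},N_{ab})$. The terms are bounded and $\mathbb E_M[Q]<\infty$, so by Fubini's theorem $\mathbb E_M[Z]$ equals the left side of (9).

Put $R:=(1-\delta)/\delta$. Let $g=R$ if the algorithm outputs the ranking of $M$, and $g=1/R$ otherwise. Each finite record of pairs, outcomes and output is $e^{-Z}$ times as likely under $N$ as under $M$. Accuracy for $N$ therefore gives
$$
\mathbb E_M[ge^{-Z}]\le\mathbb E_N[g]\le\delta R+(1-\delta)/R=1.
$$
By Jensen's inequality and accuracy for $M$,
$$
\mathbb E_M[Z]\ge\mathbb E_M[\log g]\ge(1-2\delta)\log R\ge\log\frac1{2\delta}.
$$
In the last step, the two sides differ by $\log(2-2\delta)-2\delta\log R$, which decreases on $(0,0.15]$ and exceeds $0.01$ at $\delta=0.15$. This proves (9).

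The function $p\mapsto d(p,q)$ and its derivative vanish at $p=q$. Its second derivative is $\frac1{p(1-p)}\le\frac2m$ on $[m,1-m]$. Hence $d(p,q)\le(p-q)^2/m$ for $p,q$ in that interval.

Now let $Q_i$ be the number of comparisons involving $i$. Applying (9) to the alternative for item $i$ gives
$$
\frac{\kappa^2\Delta_i^2}{m}\,\mathbb E_M[Q_i]\ge\log\frac1{2\delta}.
$$
Divide by $\kappa^2\Delta_i^2/m$, sum over $i$, and use $\sum_iQ_i=2Q$. ∎

### 5.3 Proof of Theorem 2(a)

We apply Lemma 2 with $\mathcal C=\mathcal C_{\rm PAR}(\Phi)\cap\mathcal C_m$ and $\kappa=\phi_{\max}/\phi_{\min}$. Let $w$ be the weights of $M$. Fix $i$, let $j$ attain the minimum in (1), and obtain $N$ by giving item $i$ the weight $w_j$. Only row and column $i$ change, and $N_{ib}=M_{jb}$ for $b\ne i$.

To see that $N$ is an alternative, also give item $j$ the weight $w_j+\rho(w_i-w_j)$. For small $\rho>0$, the new weights are distinct and lie in $[\min w,\max w]$, so their matrix is in $\mathcal C$. It reverses the order of $i$ and $j$, and it tends to $N$ as $\rho\to0$.

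It remains to bound the entries of $N-M$. Put $h:=|w_j-w_i|$. By (3) and the mean value theorem, the $n$ numbers $M_{jb}-M_{ib}$, for $b\in[n]$, have a common sign and absolute values in $[\phi_{\min}h,\phi_{\max}h]$. Their sum has absolute value $(n-1)\Delta_i$. Hence $\phi_{\min}h\le\Delta_i$, and each of them has absolute value at most $\kappa\Delta_i$. ∎

### 5.4 Proof of Theorem 2(b)

**Matching the scores:** Consider the function
$$
G(w):=\sum_{a<b}\int_{\Phi^{-1}(M'_{ab})}^{w_a-w_b}\big(\Phi(x)-M'_{ab}\big)\,dx.
$$
Each term is nonnegative and tends to infinity with $|w_a-w_b|$. Since $G$ is continuous and depends only on differences of weights, it attains its minimum at some $w\in\mathbb R^n$. At that point,
$$
0=\frac{\partial G}{\partial w_a}=\sum_{b\ne a}\big(\Phi(w_a-w_b)-M'_{ab}\big)\qquad\text{for every }a.
$$
So the matrix $M_{ab}:=\Phi(w_a-w_b)$ has the same scores as $M'$.

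**Bounding the weights:** For $x\in(\min w,\max w)$, let $A:=\{a:w_a\le x\}$ and $B:=[n]\setminus A$. Sum the last display over $a\in A$. The pairs inside $A$ cancel, so $M$ and $M'$ have the same average over $A\times B$. This average is at least $m$.

Let $p$ and $q$ be the fractions of $A$ and of $B$ whose weights are within $D$ of $x$. On $A\times B$ we always have $M_{ab}\le1/2$. Moreover, $M_{ab}\le\Phi(-D)=m/2$ unless both weights are within $D$ of $x$. Thus $m\le pq/2+m/2$, which forces $p,q\ge m$.

So at least $mn$ weights lie within $D$ of each such $x$. Integrating over $x$ gives $mn(\max w-\min w)\le2Dn$. Every entry of $M$ is therefore at least $\Phi(-2D/m)=m'$. ∎

## 6 Discussion

We derived the near-optimality of the AR algorithm from the implications (5) and from one lemma on changing a single row. The shorter arguments also give slightly more than the original statements. By (8), the algorithm fails with probability at most $\delta^2/(50n)$, which agrees with the experimental finding in [Hec+16] that its confidence widths are conservative. By (7), the factor $\log(n/\delta)$ and the iterated logarithm of the gap need only be added, not multiplied.

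The original proof of the lower bound identifies $\sum_iQ_i$ with $Q$, although each comparison involves two items. Lemma 2 accounts for this factor of two. It still reaches the stated constants, because its estimate of $d(p,q)$ is sharper by the same factor.

We have not tried to optimize $m'$ in Theorem 2(b). Determining its best value as a function of $m$ and $\Phi$ is left open here.
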